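# WHERE DOES A BORROWING CONSTRAINT BIND?

Claude

*Autonomous unpublished manuscript*

# A RULE OF SIGNS FOR CONSUMPTION AND PORTFOLIO CHOICE

**ABSTRACT**

An infinitely lived agent with time-additive utility trades one stock in a market with constant coefficients. Her position may not exceed a positive, nondecreasing, concave function of her wealth. We ask how often this constraint can switch on and off as wealth rises. Under standard regularity and growth assumptions, it binds on no more intervals than an explicit function of the data has intervals of increase. An affine limit obeys a single threshold rule in all such markets if and only if relative risk aversion is nonincreasing. A limit with $n$ affine pieces can bind on $n$ separate intervals, even with power utility. Under further assumptions, we also prove the threshold rule for a finite horizon and for Epstein–Zin preferences.

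## I. INTRODUCTION

In this paper we study the set of wealth levels at which a borrowing constraint binds. The agent consumes and invests as in Merton (1971), but her stock position $X$ must satisfy $X\le\bar X(W)$, where $W$ is her wealth. We ask how many pieces the binding set can have, and whether this can be determined without solving the Bellman equation.

Vila and Zariphopoulou (1994), henceforth VZ, analyzed the limit $\bar X(W)=k(W+L)$, which Grossman and Vila (1992) had studied for terminal wealth. For constant relative risk aversion (CRRA), their Proposition 4.4 shows that the constraint binds exactly above one threshold, provided that

$$\beta+\frac{\mu^2}{2\sigma^2}>r+\frac{k\mu}{2}. \tag{1.1}$$

Here $\beta$ is the discount rate, $r$ the interest rate, $\mu$ the excess return and $\sigma$ the volatility.

Tian and Zhu (2022a, 2022b) obtained a threshold for a *constant* limit. The single crossing condition in their second paper allows general utility and is the closest precedent for our rule. Tian, Tian, Zhou and Zhu (2025) treated Epstein–Zin utility with constant or proportional limits and left the affine case as a conjecture. All of these results give sufficient conditions for a single threshold. We know of no earlier necessary condition, and of no bound on the number of thresholds.

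Our main result, Theorem 2.1, gives such a bound for general utility and general concave limits, under assumptions (A1)–(A3) below. We compute the consumption rule that would lead an unconstrained agent to choose $\bar X$ voluntarily. This is the stationary form of the inverse problem of He and Huang (1994) and Cox, Hobson and Obłój (2014). From that rule we build an explicit function $\Psi$. Every binding interval contains a rise of $\Psi$, and an interval on which $\Psi$ rises meets at most one binding interval. The result is in the spirit of Descartes' rule of signs and of variation diminishing (Karlin (1968)).

In the second part of the paper we specialize the limit. For affine limits the bound is attained, and it characterizes the utilities for which a threshold rule always holds. In particular, (1.1) is unnecessary. For concave limits the threshold rule is false even with CRRA utility.

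In the third part we prove the threshold rule for affine limits in two further settings. The first has a finite horizon, utility of terminal wealth, and smooth nonincreasing relative risk aversion bounded away from zero. The second is the Epstein–Zin model under the standing assumptions of Tian et al. (2025), where we prove their conjecture.

Section II presents the model and the rule, which is proved in Section III. Section IV treats affine and piecewise affine limits. Sections V and VI contain the two extensions, and Section VII concludes.

## II. THE MODEL

### 2.1. The Consumption-Portfolio Problem

Let $r\ge0$, let $\mu,\sigma,\beta>0$, and put $\gamma=\mu^2/(2\sigma^2)$. Wealth follows

$$dW_t=(rW_t-C_t+\mu X_t)\,dt+\sigma X_t\,db_t, \tag{2.1}$$

where $b$ is a Brownian motion. A progressively measurable policy is admissible if $C\ge0$ is locally integrable, $W_t\ge0$ and $0\le X_t\le\bar X(W_t)$. (Short sales, which VZ allow, are never useful.) The value function is

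$$J(W)=\sup E\int_0^\infty e^{-\beta t}u(C_t)\,dt,$$

where the expectation is $-\infty$ if the negative part is not integrable. The letter $K$ denotes constants that may change from line to line. In Sections II–IV we assume the following.

**(A1)** $u\in C^2(0,\infty)$, $u'>0>u''$, $u'(0+)=\infty$ and $u'(\infty)=0$.

**(A2)** $u(c)\le K(1+c^p)$ for some $p\in(0,1)$ with $\beta>p\,(r+\gamma/(1-p))$, and $J>-\infty$ on $(0,\infty)$.

**(A3)** $\bar X$ is nondecreasing, concave and Lipschitz, with $\bar X(0)>0$.

For CRRA utility, (A2) is Merton's condition for a finite value. We write $I=(u')^{-1}$, $\tilde u(y)=\max_c[u(c)-cy]$, and

$$\lambda(s)=r+(\beta-r+\gamma)s-\gamma s^2=\gamma(s_+-s)(s-s_-).$$

By (A2), $s_-\le0$ and $s_+>1/(1-p)$.

### 2.2. The Value Function

The next two lemmas are versions of results of VZ and Zariphopoulou (1994). Since our assumptions differ slightly from theirs, Appendix A gives proofs.

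*Lemma 2.1: $J$ is concave and $C^2$ on $(0,\infty)$, with $J'>0$ and $J'(0+)=\infty$. It satisfies*

$$J\le K(1+W^p),\qquad \beta J(0+)\le u(0+), \tag{2.2}$$

$$\beta J=\tilde u(J')+rWJ'+\max_{0\le X\le\bar X(W)}\left[\mu XJ'+\tfrac12\sigma^2X^2J''\right]. \tag{2.3}$$

*Lemma 2.2: Let $J_1,J_2$ be $C^2$ with positive first derivatives. If $J_1$ satisfies (2.2) and (2.3), and $J_2$ satisfies (2.3) with $\ge$ in place of $=$, then $J_1\le J_2$.*

Put $q=-J''/J'$ and $\bar R=\sigma^2\bar X/\mu$. The maximizers in (2.3) are $C=I(J')$ and $X^*=(\mu/\sigma^2)\min(1/q,\bar R)$. As in VZ, the unconstrained and constrained domains are

$$U=\{W>0: q>1/\bar R\},\qquad B=\{W>0: q<1/\bar R\}.$$

Define $g=[\beta J-\tilde u(J')]/J'-rW$. Equation (2.3) says that

$$g=\gamma/q\ \text{ off }B,\qquad g=\gamma\bar R(2-\bar Rq)\ \text{ on }B. \tag{2.4}$$

By its definition $g$ is $C^1$, with

$$g'=\beta-r+(g+rW-C)\,q. \tag{2.5}$$

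On $U$ we use the variable $z=-\log J'$, following Karatzas et al. (1986). There $W_z=g/\gamma$, and (2.5) becomes the linear equation

$$\lambda(\partial_z)W=I(e^{-z}). \tag{2.6}$$

### 2.3. The Rule of Signs

Let $\bar R'$ denote the right derivative, and set $u'(c)=+\infty$ for $c\le0$. Define

$$\bar C=rW+(\beta-r+\gamma-\gamma\bar R')\bar R,\qquad P(W)=\exp\int_0^W\frac{dv}{\bar R(v)},\qquad \Psi=u'(\bar C)\,P. \tag{2.7}$$

If $q=1/\bar R$ on an interval, (2.5) forces $C=\bar C$ there. Thus $\bar C$ is the consumption of an agent whose desired position is exactly the limit. The function $\Psi$ depends only on the data. It is right-continuous, and it can jump only downward because $\bar R$ is concave.

*Theorem 2.1: Assume (A1)–(A3).*

*(i) Every component of $B$ contains points $v<v'$ with $\Psi(v)<\Psi(v')$. Every component of $U$ whose left endpoint is positive contains points $v<v'$ with $\Psi(v)>\Psi(v')$.*

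*(ii) Let $O$ be an open interval. If $\Psi$ is nondecreasing on $O$, then $B\cap O$ is connected. If $\Psi$ is nonincreasing on $O$, then $U\cap O$ is connected.*

*(iii) Suppose finitely many points cut $(0,\infty)$ into open intervals on which $\Psi$ is monotone, and $\Psi$ is nonincreasing on all but $n$ of them. Then $B$ has at most $n$ components.*

## III. PROOF OF THE RULE OF SIGNS

The idea is to compare $\Psi$ with the unknown function $\Phi=J'P$. Since $\Phi'/\Phi=1/\bar R-q$, the function $\Phi$ rises on $B$ and falls on $U$. We show that $\Psi$ overshoots each of these movements.

Since $\Phi(0+)=\infty$, the set $U$ accumulates at zero, and no component of $B$ starts at zero.

Let $\Delta=g-\gamma\bar R$. By (2.4), $B=\{\Delta>0\}$ and $U=\{\Delta<0\}$, and $|q-1/\bar R|\le K|\Delta|$ on compact sets. By (2.5), the right derivative of $\Delta$ is

$$\Delta'=\frac{\bar C-C}{\bar R}+\frac{\Delta}{\bar R}+(g+rW-C)\Big(q-\frac1{\bar R}\Big)=\frac{\bar C-C}{\bar R}+O(|\Delta|), \tag{3.1}$$

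locally uniformly. Note that $\bar C-C$ has the sign of $\Phi-\Psi$.

*Lemma 3.1: Let $0<w<\infty$. If $w$ is the left end of a component of $B$ or the right end of a component of $U$, that component has points arbitrarily near $w$ at which $\Psi<\Phi(w)$. If $w$ is the right end of a component of $B$ or the left end of a component of $U$, it has such points with $\Psi>\Phi(w)$.*

*Proof:* Let $W$ be a point of the component near $w$. All integrals below are over the interval between $w$ and $W$, positively oriented.

In the first two cases, $|\Delta(W)|=\int\Delta'$. Suppose that $\Psi\ge\Phi(w)$ in the component near $w$. Then

$$\bar C-C\le I(\Phi(w)/P)-I(\Phi/P)\le K|\Phi-\Phi(w)|\le K\int|\Delta|.$$

By (3.1), $|\Delta(W)|\le K\int|\Delta|$. Gronwall's inequality gives $\Delta=0$ in the component near $w$, which is false.

In the other two cases, $|\Delta(W)|=-\int\Delta'$. The inequality $\Psi\le\Phi(w)$ would give $\bar C-C\ge-K\int|\Delta|$, and the same contradiction follows. ■

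Two further lemmas deal with unbounded components.

*Lemma 3.2: If $(w,\infty)$ is a component of $B$, then $\Psi>\Phi(w)$ somewhere on it.*

*Proof:* Suppose not. Let $\hat J=J$ on $(0,w]$, and continue it by $\hat J'=\Phi(w)/P$ on $[w,\infty)$. On this half-line $-\hat J''/\hat J'=1/\bar R$. Since $q(w)=1/\bar R(w)$, the function $\hat J$ is $C^2$.

The residual of $\hat J$ in (2.3) on $[w,\infty)$ is

$$\mathcal R=\tilde u(\hat J')+(rW+\gamma\bar R)\hat J'-\beta\hat J.$$

It is locally Lipschitz and vanishes at $w$. Almost everywhere,

$$\mathcal R'=\frac{\hat J'}{\bar R}\left[I(\hat J')-\bar C\right]\le0.$$

Thus $\hat J$ is a supersolution, and $J\le\hat J$ by Lemma 2.2. But $\Phi$ increases on $(w,\infty)$, so $J'>\hat J'$ there. This is a contradiction. ■

*Lemma 3.3: Suppose that $\bar R'(\infty)<s_+$, $w>0$ and $(w,\infty)\subset U$. Then $\Psi<\Phi(w)$ somewhere on $(w,\infty)$.*

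*Proof:* Put $z_0=-\log J'(w)$. Since $q>1/\bar R$ and $\bar R$ grows at most linearly, $W(z)$ is defined for all $z\ge z_0$.

Let $\bar W$ solve $\bar W_z=\bar R(\bar W)$ with $\bar W(z_0)=w$. Then $P(\bar W)=P(w)e^{z-z_0}$, and $\lambda(\partial_z)\bar W=\bar C(\bar W)$ almost everywhere.

If $\Psi\ge\Phi(w)$ on $(w,\infty)$, then $\bar C(\bar W)\le I(e^{-z})$. By (2.6), the difference $D=\bar W-W$ satisfies $\lambda(\partial_z)D\le0$.

Since $W_z<\bar R(W)$ and $\bar R$ is nondecreasing, we have $D\ge0$ and $D_z>0$ for $z>z_0$. Hence $N=D_z-s_-D$ is positive and satisfies $N_z\ge s_+N$. It therefore grows at least like $e^{s_+z}$. However,

$$N\le\bar R(\bar W)-s_-\bar W=O(e^{sz})\quad\text{for every }s>\bar R'(\infty),$$

a contradiction. ■

*Proof of Theorem 2.1:* Suppose first that $\bar R'(\infty)\ge s_+$. Then $\bar R'\ge s_+$ and $\bar R\ge s_+W$, so $\bar C\le rW-(r/s_+)\bar R\le0$ and $\Psi\equiv\infty$. By Lemma 3.1, no component of $U$ has a finite right end. Hence $U=(0,\infty)$ and the theorem holds. Assume from now on that $\bar R'(\infty)<s_+$.

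(i) Apply Lemma 3.1 at the left end of the component. If the right end is finite, apply it there too, and use the monotonicity of $\Phi$ on the component. Otherwise apply Lemma 3.2 or Lemma 3.3.

(ii) Let $\Psi$ be nondecreasing on $O$, and suppose that points $v<v'$ of $O$ lie in different components of $B$. Let $w$ be the right end of the component containing $v$. Lemma 3.1 and monotonicity give $\Psi(w)>\Phi(w)$, so $\Delta'(w)<0$ by (3.1). A component of $U$ therefore starts at $w$ and ends before $v'$. This contradicts (i). The second assertion follows by exchanging $B$ and $U$ and reversing the inequalities.

(iii) Since $\Psi$ jumps only downward, (i) shows that each component of $B$ meets one of the $n$ exceptional intervals. By (ii), each of these meets at most one component. ■

## IV. AFFINE AND PIECEWISE AFFINE LIMITS

Let $\bar X=k(W+L)$ with $k,L>0$, and put $a=k\sigma^2/\mu$. Let $A(c)=-cu''(c)/u'(c)$ be relative risk aversion, and define

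$$A_L(c)=A(c)\left(1+\frac{rL}{c}\right).$$

In this case $\bar C=\lambda(a)(W+L)-rL$. If $\lambda(a)\le0$, then $\Psi\equiv\infty$ and $B$ is empty. Otherwise, wherever $\bar C>0$,

$$\frac{d\log\Psi}{d\log(W+L)}=\frac1a-A_L(\bar C). \tag{4.1}$$

*Proposition 4.1: (i) $B$ has no more components than the set $\{c>0:A_L(c)<\mu/(k\sigma^2)\}$.*

*(ii) Let $\beta=r>0$, and replace $(\mu,\sigma^2)$ by $(\epsilon\mu,\epsilon\sigma^2)$. If $A_L(c)<\mu/(k\sigma^2)$, every neighborhood of $c/r$ meets $B$ for all small $\epsilon$. If $A_L(c)>\mu/(k\sigma^2)$, the same holds for $U$.*

*Proof:* Part (i) follows from (4.1) and Theorem 2.1(iii). For (ii), see Appendix B. ■

The bound in (i) involves neither $\beta$ nor $\epsilon$. By (ii), it is attained for $\beta=r$ and small $\epsilon$ whenever $A_L-1/a$ has finitely many zeros and changes sign at each.

For example, let $u'(c)=e^{-c}/c$, which has decreasing absolute risk aversion. For $r>0$, the function $A_L$ is convex and tends to infinity at both ends. For suitable parameters $B$ is then a nonempty bounded interval, so that only agents of intermediate wealth are constrained.

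*Theorem 4.2: Let the limit be $k(W+L)$.*

*(i) Suppose $A(\cdot)$ is nonincreasing, with limit $A_\infty$. If $\mu\le k\sigma^2A_\infty$, then $B$ is empty. Otherwise $U=(0,W^*)$ and $B=(W^*,\infty)$ for some $0<W^*<\infty$.*

*(ii) If $A(\cdot)$ is not nonincreasing, there are parameters $r,\beta,\mu,\sigma,k,L$ satisfying (A2) for which a point of $U$ lies above a point of $B$.*

*Proof:* See Appendix B. ■

*Corollary 4.3: For CRRA utility with coefficient $A$ and $\mu>kA\sigma^2$, the threshold rule holds without (1.1), and*

$$W^*+L\le\frac{L}{(1-Aa)(1-a/s_+)}. \tag{4.2}$$

*Proof:* See Appendix B. ■

VZ show that $W^*+L>L/(1-Aa)$. Thus (4.2) locates $W^*+L$ up to the factor $1-a/s_+$.

The threshold rule does not extend to concave limits, such as margin schedules with several tiers.

*Theorem 4.4: Fix a CRRA utility and a market satisfying (A2). If $\bar X$ satisfies (A3) and has $n$ affine pieces, then $B$ has at most $n$ components. For every $n\ge1$ there is such a limit for which $B$ has exactly $n$ components, separated by points of $U$.*

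*Proof:* See Appendix B. ■

## V. THE FINITE HORIZON PROBLEM

Keep the limit $k(W+L)$ with $k,L>0$. For $\theta\ge0$, let

$$V(W,t)=\sup E\left[\theta\int_t^Te^{-\beta(s-t)}u(C_s)\,ds+e^{-\beta(T-t)}u(W_T)\right].$$

The case $\theta=0$ is the terminal wealth problem. Put $j(z)=\log I(e^{-z})$, so that $j'$ is the reciprocal of relative risk aversion.

*Theorem 5.1: Assume (A1), that $A(\cdot)$ is nonincreasing, and that $j',j'',j'''$ exist and are bounded, as they are for CRRA utility. Then, for each $t<T$:*

*(i) $V(\cdot,t)$ is $C^2$, and the optimal ratio $X^*/(W+L)$ is nondecreasing in $W$.*

*(ii) The constrained domain $\{W:-\mu V_W/(\sigma^2V_{WW})>k(W+L)\}$ is empty if $\mu\le k\sigma^2A_\infty$. Otherwise it equals $(W^*(t),\infty)$ for some $0<W^*(t)<\infty$.*

*Proof:* See Appendix C. ■

Thus, at every date, a richer agent uses at least as large a share of her limit.

## VI. APPLICATION TO RECURSIVE UTILITY

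The crossing argument of Section III can be adapted to the model of Tian et al. (2025). The agent has risk aversion $A$ and elasticity of intertemporal substitution $\psi$. Her utility process solves

$$\mathcal V_t=E_t\int_t^\infty e^{-\beta s}f(C_s,\mathcal V_s)\,ds,\qquad f(c,v)=\frac{c^{1-1/\psi}}{1-1/\psi}\,\big((1-A)v\big)^{\frac{1/\psi-A}{1-A}}.$$

The constraint is $|X|\le k(W+L)$. Their standing assumptions are

$$0<1/\psi<A<1,\qquad r>0,\qquad \beta>(1-1/\psi)(r+\gamma/A). \tag{6.1}$$

We use the following results from their paper (Theorem 3.2, Proposition 4.1 and inequality (4.3)). Utility is concave in the consumption stream. The value function lies between two positive multiples of $W^{1-A}$, and it is a $C^2$ solution of

$$\frac{\beta(1-A)}{1-1/\psi}J=\max_c[f(c,J)-cJ']+rWJ'+\max_{|X|\le k(W+L)}\left[\mu XJ'+\tfrac12\sigma^2X^2J''\right]. \tag{6.2}$$

Define $U$ and $B$ as before. Their Remark 7.2 conjectures that $U$ is an interval starting at zero. If $\mu\le kA\sigma^2$, the unconstrained policy is strictly feasible and $U=(0,\infty)$. We settle the remaining case.

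*Theorem 6.1: Assume (6.1), $k,L>0$ and $\mu>kA\sigma^2$. Then $U=(0,W^*)$ and $B=(W^*,\infty)$ for some $0<W^*<\infty$.*

*Proof:* See Appendix D. ■

## VII. CONCLUDING REMARKS

The number of intervals on which a borrowing constraint binds can be bounded from the data, although the value function is not known explicitly. For an affine limit the test is to compare $A(c)(1+rL/c)$ with $\mu/(k\sigma^2)$. This matters for computation, since a method that searches for one smooth-fit point presupposes a single threshold. Theorem 4.2 says when that is always justified, and Theorem 4.4 shows that one kink in the limit can invalidate it.

For a finite horizon and for recursive utility we have proved only the threshold rule, under the stated assumptions. We do not know whether a general count holds in those settings.

## APPENDIX A: The value function

*Proof of Lemma 2.1:* $J$ is concave and nondecreasing because $u$ and $\bar X$ are. Let $M_t=\exp(-\sqrt{2\gamma}\,b_t-\gamma t)$. The budget inequality $E\int_0^\infty e^{-rt}M_tC_t\,dt\le W$ gives, for every $y>0$,

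$$J(W)\le yW+E\int_0^\infty e^{-\beta t}\,\tilde u\big(ye^{(\beta-r)t}M_t\big)\,dt. \tag{A.1}$$

Since $\tilde u(y)\le K(1+y^{-p/(1-p)})$, assumption (A2) yields $J\le K(1+W^p)$. Letting $W\to0$ and then $y\to\infty$ gives $\beta J(0+)\le u(0+)$.

Moreover, $\beta J<u(\infty)$. This is clear if $u(\infty)=\infty$. Otherwise normalize $u(\infty)=0$. Then $\tilde u(y)/y\downarrow-\infty$ as $y\downarrow0$, so the right side of (A.1) is negative for small $y$.

By dynamic programming, $J$ is a viscosity solution of (2.3) on $(0,\infty)$ (Zariphopoulou (1994), Fleming and Soner (1993)). If $J$ were constant on a half-line, the supersolution property would give $\beta J\ge u(\infty)$. Hence its one-sided derivatives are positive.

At almost every point $J$ is twice differentiable, and there $\beta J>\tilde u(J')+rWJ'$. Passing to limits, the weak inequality holds everywhere for both one-sided derivatives.

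Suppose $J$ has a kink at $w$. Test from above with a slope $y$ strictly between the two derivatives and an arbitrarily negative second derivative. This gives $\beta J(w)\le\tilde u(y)+rwy$, contradicting the strict convexity of $\tilde u$. Thus $J$ is $C^1$, and $g$ is continuous, nonnegative and positive on a dense set. If $J'(0+)$ were finite, then $\beta J(0+)\ge\tilde u(J'(0+))>u(0+)$, which is false.

On $\{g>0\}$, equation (2.4) can be solved for $q$. So $J''$ equals a continuous function in the viscosity sense, and $J$ is $C^2$ there. It remains to exclude zeros of $g$.

Let $w>0$ be an endpoint of a component of $\{g>0\}$. In the component near $w$ we have $g<\gamma\bar R$, so (2.6) holds with $W_z>0$. The solution of this linear equation is $C^3$ up to the endpoint, where

$$W_z=0,\qquad \gamma W_{zz}=rw-C(w).$$

At a right endpoint this gives $rw\le C(w)$. At a left endpoint it gives $rw>C(w)$, because equality would imply $\gamma W_{zzz}=-C_z<0$.

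If $g$ has a zero, there is a left endpoint $w>0$. By density, there are right endpoints $w'\le w$ arbitrarily close to $w$. This contradicts the continuity of $rW-C$. ■

*Proof of Lemma 2.2:* Choose $p'\in(p,1)$ with $\beta>p'(r+\gamma/(1-p'))$. For $\delta>0$, let

$$J_\delta(W)=J_2(W+\delta)+\delta W^{p'}.$$

This is again a supersolution, by the choice of $p'$ and because $r\ge0$, $\bar X$ is nondecreasing and $\tilde u$ is decreasing.

Since $\beta J_2(\delta)\ge\tilde u(J_2'(\delta))>u(0+)$, the bounds (2.2) make $J_1-J_\delta$ negative near zero and near infinity. At an interior maximum, $J_1'=J_\delta'$ and $J_1''\le J_\delta''$, so (2.3) gives $J_1\le J_\delta$ there. Hence $J_1\le J_\delta$ everywhere. Let $\delta\to0$. ■

## APPENDIX B: Proofs for Section IV

*Proof of Proposition 4.1(ii):* As $\epsilon\to0$, the number $a$ is fixed and $\gamma\to0$. In particular (A2) holds for small $\epsilon$.

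Consuming the interest gives $J(W)\ge u(rW)/r$. For the reverse bound, take $y=u'(rW)$ in (A.1). For $\gamma\le\gamma_1$, the integrand is at most

$$Ke^{-rt}\Big(1+\exp\Big[\tfrac p{1-p}\big(\sqrt{2\gamma_1}\,|b_t|+\gamma_1t\big)\Big]\Big),$$

which is integrable if $\gamma_1$ is small. Fatou's lemma gives $\limsup J(W)\le u(rW)/r$.

Thus $J(W)\to u(rW)/r$, and the derivatives converge by concavity. Hence $\Phi(W)\to u'(rW)(1+W/L)^{1/a}$. The derivative of this limit has the sign of $1/a-A_L(rW)$. A strict rise or fall of the limit between two points near $c/r$ is shared by $\Phi$ for small $\epsilon$. This produces a point of $B$ or of $U$, respectively. ■

*Proof of Theorem 4.2:* (i) The first case follows from Proposition 4.1(i). Suppose then that $1/a>A_\infty$.

For large $c$ we have $u'(c)\ge c^{-1/a}/K$, so (A2) forces $a\le1/(1-p)<s_+$. Thus $\lambda(a)>0$. Since $A_L$ is nonincreasing, (4.1) shows that $\Psi$ is nonincreasing up to some $\hat W\ge0$ and then increases strictly to infinity.

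By Theorem 2.1(i), every component of $U$ with a positive left end meets $(0,\hat W)$. By Theorem 2.1(ii), $U\cap(0,\hat W)$ is connected. Since $U$ accumulates at zero, $U=(0,W^*)$. If $W^*$ were infinite, $\Phi$ would decrease while $\Psi\to\infty$, contradicting Lemma 3.3 for large $w$.

It remains to exclude a zero $w>W^*$ of $\Delta$. Such a zero is a local minimum, so $\Psi(w)=\Phi(w)$ by (3.1). Lemma 3.1 provides $v<W^*$ with

$$\Psi(v)<\Phi(W^*)\le\Phi(w)=\Psi(w).$$

Hence $w>\hat W$, and $\Psi$ is strictly increasing near $w$. By Lemma 3.1 again, $w$ is not the right end of a component of $B$.

This applies to every zero above $W^*$, so $\Delta=0$ on $[W^*,w]$. Then $\Psi=\Phi$ is constant on this interval, a contradiction.

(ii) Take $c_1<c_2$ with $A(c_1)<A(c_2)$, and let $\beta=r>0$. For small $L$ we can choose $a$ with $A_L(c_1)<1/a<A_L(c_2)$. Now apply Proposition 4.1(ii). ■

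*Proof of Corollary 4.3:* Only (4.2) needs proof. On a component $(0,w)$ of $U$, we have $W\to0$ as $z\to-\infty$. Also $1/A<s_+$ by (A2). Hence (2.6) gives, as in VZ,

$$W=\frac{e^{z/A}}{\lambda(1/A)}-K_0e^{s_+z} \tag{B.1}$$

for some constant $K_0$. It follows that $C=\gamma(1/A-s_-)(s_+W-W_z)$.

At $W^*$ we have $W_z=a(W^*+L)$, and $C\le\bar C$ because $\Delta'\ge0$. Using $r=-\gamma s_+s_-$, this inequality reduces to

$$\frac{W^*}{W^*+L}\le Aa+\frac{a(1-Aa)}{s_+},$$

which is (4.2). ■

*Proof of Theorem 4.4:* On each piece, $\Psi$ is first nonincreasing and then nondecreasing, where either part may be empty. For a piece with positive slope this follows from (4.1). For a flat piece it follows from $\Psi'/\Psi=1/\bar R-Ar/\bar C$. Theorem 2.1(iii) gives the upper bound.

We construct the examples by induction, starting from Corollary 4.3. Suppose that $\bar X$ is a minimum of $n$ increasing affine functions, and that $2n-1$ points lie alternately in $B$ and $U$, beginning with $B$.

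*Step 1: the policy near zero.* Since $\Psi$ is monotone near zero, Theorem 2.1 shows that only finitely many components of $U$ meet a neighborhood of zero. So $U$ has a component $(0,w)$, with $w<\infty$, on which (B.1) holds.

We claim that $K_0>0$. Let $J^*$ be Merton's value function, and let $\mathcal L$ be the generator of (2.1) under the feedback $(C,X^*)$. Then $J^*-J\ge0$ and $(\mathcal L-\beta)(J^*-J)\le0$. Since $B$ is nonempty, $J\not\equiv J^*$, and the strong maximum principle gives $J<J^*$ everywhere.

By (2.3) and (B.1), for large $y$,

$$\max_W[J^*-yW]-\max_W[J-yW]=\frac{K_0\,y^{1-s_+}}{s_+-1}.$$

Hence $K_0>0$.

Consequently $W_{zz}/W_z$ is strictly decreasing. Thus $X^*=(\mu/\sigma^2)W_z$ is strictly concave in $W$ on $(0,w)$, with $X^*(0+)=0$; compare Lemma C.4 of VZ.

*Step 2: a new piece.* The function equal to $X^*$ on $(0,w]$ and to $\bar X$ on $[w,\infty)$ is concave and increasing. Let $\Lambda$ be its tangent at a point $v_0\in(0,w)$. Then $\Lambda(0)>0$ and $\Lambda\ge X^*$ everywhere. For some $v_1\in(v_0,w)$, the difference $\Lambda-\bar X$ has a positive lower bound on $[v_1,\infty)$.

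Let $J^\epsilon$ be the value function for the limit $\bar X^\epsilon=\min(\bar X,\Lambda-\epsilon)$. For small $|\epsilon|$, this limit satisfies (A3) and equals $\bar X$ on $[v_1,\infty)$. Since $X^*\le\bar X^0\le\bar X$, the function $J$ solves (2.3) for $\bar X^0$. By Lemma 2.2, $J^0=J$.

The limit $\bar X^\epsilon(W)$ is jointly concave in $(W,\epsilon)$, so $J^\epsilon(W)$ is too. Therefore $J^\epsilon\to J$ and $(J^\epsilon)'\to J'$ as $\epsilon\to0$. The sign of $\Delta$ at a point depends only on the value, its derivative and the limit there. For small $\epsilon>0$, the original $2n-1$ points thus keep their status, and $v_1$ remains unconstrained.

*Step 3: the new limit binds.* Suppose it had no constrained point below $v_1$. Then $J^\epsilon$ would solve (2.3) for $\bar X$, and Lemma 2.2 would give $J^\epsilon=J$. But then $v_0$ would be constrained, because $X^*(v_0)>\bar X^\epsilon(v_0)$.

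We therefore have $2n+1$ alternating points. By the upper bound, the new limit has exactly $n+1$ pieces and $n+1$ constrained components. ■

## APPENDIX C: The finite horizon

We construct $\eta=\log(W+L)$ as a function of $z=-\log V_W$ and $\tau=T-t$. We prove that it is convex in $z$, and then verify optimality.

Let $c(z)=I(e^{-z}/\theta)$, with $c=0$ if $\theta=0$. Let $\bar s=\sup j'=1/A_\infty$. Define

$$G(s)=\begin{cases}r+\gamma s,&s\le a,\\ r+\gamma(2a-a^2/s),&s\ge a,\end{cases}\qquad m(z,\eta)=(c(z)+rL)e^{-\eta},$$

and consider

$$\eta_\tau=G'(\eta_z)\eta_{zz}+(\eta_z-1)G(\eta_z)-\beta\eta_z+m(z,\eta),\qquad \eta(z,0)=\eta_0(z)=\log(e^{j(z)}+L). \tag{C.1}$$

Since $j$ is convex, $\eta_0$ is convex and $m$ is jointly convex.

*Step 1: existence.* Temporarily replace $G$ by its tangent beyond $\max(a,\bar s)$. Then $G'$ is Lipschitz and lies between two positive constants. The first three derivatives of $\eta_0$ are bounded, as are $m(z,\eta_0(z))$ and its derivative.

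The equation for $v=\eta-\eta_0$ is therefore uniformly parabolic and of divergence form, with at most quadratic growth in $v_z$. Its coefficients are Hölder continuous, uniformly in $z$, for bounded $(v,v_z)$. Its source satisfies $v\,m(z,\eta_0)e^{-v}\le K$.

Under these conditions, Theorem V.8.1 of Ladyzhenskaya et al. (1968) gives a classical solution on $\mathbb R\times[0,T]$ with $v,v_z,v_{zz},v_\tau$ bounded.

For $h>0$, the function $\eta(z+h,\tau)$ is a supersolution of (C.1), and $\eta(z+h,\tau)-\bar sh$ is a subsolution. Their differences with $\eta$ are bounded and satisfy linear parabolic inequalities with bounded coefficients. The maximum principle gives $0\le\eta_z\le\bar s$, so the modification of $G$ has no effect.

*Step 2: convexity.* We use the method of Korevaar (1983). With $z_0=(z_1+z_2)/2$, put

$$D=2\eta(z_0,\tau)-\eta(z_1,\tau)-\eta(z_2,\tau).$$

This function is bounded above, and it is nonpositive at $\tau=0$. Suppose it is positive somewhere. For a small fixed $\delta>0$ and all small $\epsilon>0$, the function

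$$D-\delta\tau-\epsilon\sqrt{1+z_1^2}-\epsilon\sqrt{1+z_2^2}$$

has a positive maximum at some $\tau>0$.

At that point the three slopes $\eta_z(z_i)$ differ by $O(\epsilon)$. The second derivative in the direction $(1,1)$ gives $2\eta_{zz}(z_0)-\eta_{zz}(z_1)-\eta_{zz}(z_2)\le2\epsilon$.

Write $m_i=m(z_i,\eta(z_i,\tau))$. Since $D>0$ and $m$ is convex and nonincreasing in $\eta$, we have $2m_0\le m_1+m_2$. Equation (C.1) now yields $\delta\le D_\tau\le K\epsilon$, a contradiction. Thus $s=\eta_z$ is nondecreasing in $z$.

As $\eta-\eta_0$ is bounded, $s$ tends to $0$ as $z\to-\infty$ and to $\bar s$ as $z\to+\infty$.

*Step 3: the candidate policy.* We use a shadow market as in Cvitanić and Karatzas (1992), taking the initial date to be $0$. Define

$$\pi=\frac\mu{\sigma^2}\min(s,a),\qquad \vartheta=\frac\mu\sigma\,\frac{a}{\max(s,a)},\qquad \nu=\mu-\sigma\vartheta\ge0.$$

These functions are bounded and Lipschitz in $z$. They satisfy

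$$\sigma\pi=s\vartheta,\qquad \nu(k-\pi)=0,\qquad G'=\vartheta^2/2,\qquad G=r+k\nu+s\vartheta^2/2.$$

Let $Z$ solve $dZ=(r+k\nu-\beta+\vartheta^2/2)\,dt+\vartheta\,db$ with $Z_0=z$, the coefficients being evaluated at $(Z_t,T-t)$. Put $W_t=e^{\eta(Z_t,T-t)}-L$. Itô's formula and (C.1) show that $W$ solves (2.1) with

$$X_t=\pi\,(W_t+L),\qquad C_t=c(Z_t),\qquad W_T=I(e^{-Z_T}).$$

The increments $Z_t-z$ have Gaussian tail bounds, uniformly in $z$ and $t\le T$. This holds under both the original and the risk-neutral measure. Hence $W_t$ is the risk-neutral present value of future consumption and terminal wealth. In particular $W_t>0$, so the policy is admissible, and $W_0\to0$ as $z\to-\infty$.

By convexity, it follows that $s>0$. Thus $z\mapsto W_0$ is a diffeomorphism onto $(0,\infty)$.

*Step 4: optimality.* Let $\xi_t=e^{-\beta t-Z_t}$. For any admissible policy, with wealth $\hat W$, the nonnegative process

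$$\xi_t(\hat W_t+L)+\int_0^t\xi_{t'}(\hat C_{t'}+rL)\,dt'$$

has drift $\xi\nu[\hat X-k(\hat W+L)]\le0$. It is therefore a supermartingale. For the candidate it is a martingale.

The candidate maximizes $\theta e^{-\beta t}u(C)-\xi_tC$ and $e^{-\beta T}u(W)-\xi_TW$ pointwise, and its expected utility is finite. Hence the expected utility of any policy is at most that of the candidate plus $e^{-z}(\hat W_0-W_0)$.

So the candidate is optimal and $V_W=e^{-z}$. Consequently $V(\cdot,t)$ is $C^2$, with $-V_W/V_{WW}=s\,(W+L)$. The constrained domain is $\{s>a\}$, and Step 2 completes the proof of Theorem 5.1. ■

## APPENDIX D: Recursive utility

Let $F=((1-A)J)^{1/(1-A)}$, $Y=W+L$ and $x=\log Y$. Put

$$e=\frac{YF'}F,\qquad \omega=-\frac{YF''}{F'},\qquad \rho=-\frac{YJ''}{J'}=Ae+\omega.$$

Then $U=\{\rho>1/a\}$ and $B=\{\rho<1/a\}$.

*Step 1: preliminary bounds.* As a function of $(W,L)$, the value $J$ is concave and homogeneous of degree $1-A$. So $F$ is positive, quasiconcave and homogeneous of degree one, hence concave. This gives $\omega\ge0$.

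Replacing $(W,L)$ by $(W+\delta,L-\delta)$ enlarges the set of feasible consumption streams. As in Lemma C.1 of VZ, $F/Y$ is therefore nondecreasing, so $e\ge1$. It follows that

$$e_x=e(1-e-\omega)\le0.$$

Since $F(0+)=0$, we have $e\to\infty$ as $W\to0$, and $U$ contains an interval starting at zero.

The set $B$ is unbounded. Otherwise $J'=O(W^{-1/a})$ with $1/a>A$, contradicting the lower bound on $J$.

Call $x$ a *contact* if $\rho=1/a$ there, and let $x_1$ be the first contact. It suffices to show that there is no other. Note that $Ae\le1/a$ on $[x_1,\infty)$.

*Step 2: the crossing equation.* The maximizing consumption in (6.2) is $C=F(F')^{-\psi}$, which is strictly increasing. Put $c=C/Y$, $l=rL/Y$ and $\kappa=A\psi-1>0$. Then $c_x=c(e-1+\psi\omega)$.

With $G$ as in Appendix C, equation (6.2) reads

$$G(1/\rho)=\frac{\beta\psi/e-c}{\psi-1}+l. \tag{D.1}$$

Let $\Delta=G(1/\rho)-G(a)$, which is positive on $B$ and negative on $U$. Differentiating the right side of (D.1) gives

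$$\Delta_x=(\rho-1)G(1/\rho)-\rho(c+l)+\frac{(1-A)\beta\psi+\kappa ce}{\psi-1}.$$

Since $|\rho-1/a|\le K|\Delta|$ locally, there are a constant $\Xi_0$ and a locally bounded function $\zeta$ such that

$$\Delta_x=\zeta\Delta+\frac{\Xi_0-\Xi}{a},\qquad \Xi=c+l-\frac{a\kappa}{\psi-1}\,ce. \tag{D.2}$$

Using $(ce)_x=(\psi-1)\,\omega ce$, we obtain

$$Y\Xi_x=C\,M(e,\rho)-rL,\qquad M(e,\rho)=e-1+(\rho-Ae)(\psi-a\kappa e).$$

For $1\le e\le1/(aA)$,

$$M_\rho\ge1/A,\qquad M(e,1/a)>0,\qquad M_e(e,1/a)=-2\kappa(1-aAe)\le0.$$

Hence $N=C\,M(e,1/a)-rL$ is strictly increasing on $[x_1,\infty)$. On this half-line,

$$Y\Xi_x\le N\ \text{ where }\Delta\ge0,\qquad Y\Xi_x\ge N\ \text{ where }\Delta\le0. \tag{D.3}$$

*Step 3: uniqueness of the contact.* Equations (D.2) and (D.3) have two consequences.

(a) Suppose $N(x_1)<0$. We have $\Xi(x_1)\le\Xi_0$, because $\Delta<0$ before $x_1$. Thus $\Xi<\Xi_0$ and $\Delta>0$ just after $x_1$. These two inequalities preserve each other as long as $N\le0$.

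(b) Suppose a contact has $N>0$ and $\Xi\ge\Xi_0$. Then $\Xi>\Xi_0$ and $\Delta<0$ just after it, and these two inequalities preserve each other forever. This is impossible, since $B$ is unbounded.

By (a) and the monotonicity of $N$, every contact after $x_1$ has $N>0$. By (b), it has $\Xi<\Xi_0$, and hence $\Delta_x>0$. There is therefore at most one such contact $x_2$, and if it exists then $\Delta<0$ on $(x_1,x_2)$.

In that case (a) forces $N(x_1)\ge0$. Also $x_1$ is a local maximum of $\Delta$, so $\Xi(x_1)=\Xi_0$. By (D.3), $\Xi$ increases on $(x_1,x_2)$, giving $\Xi(x_2)>\Xi_0$. This contradiction proves Theorem 6.1. ■
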